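\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\eps{\varepsilon}
\def\Sw{S_{\rm win}}
\def\tSw{\tilde S_{\rm win}}
\def\gw{\gamma_{\rm win}}
\def\tgw{\tilde\gamma_{\rm win}}
\def\TV{\mathrm{TV}}

\begin{document}

\title{Limits of the Moment-Generating Function Calculus for Window Flow Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the window flow control bounds of Shekaramiz, Liebeherr, and Burchard (Reference \cite{SLB}) do not follow from the distribution of the service on any fixed number of intervals. Given $k$ and an i.i.d.\ server, or a server modulated by a finite Markov chain with positive transition probabilities, we construct a stationary ergodic server with the same joint distribution on any $k$ intervals. Under feedback, its effective capacity equals the elementary lower bound obtained by capping the service in each slot. For exponential service, it can even be made zero. For constant-rate arrivals in an explicit range of rates, the best bound that $k$-interval distributions imply on the probability of a backlog above $b$ has order exactly $b^{-\lfloor k/2\rfloor}$. We also give nearly matching bounds, for large feedback delays, on the smallest effective capacity of an $N$-state server with feedback. They show that the two-state bound of \cite{SLB} can fail with three states.
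\end{abstract}

\section{Introduction}

The moment-generating function (MGF) network calculus \cite{Fidler06} asks very little of a server. The distribution of the service $S(s,t)$, one interval at a time, yields exponentially decaying backlog bounds, whatever the time correlations. Feedback has been hard to fit into this scheme. Its deterministic theory is well established \cite{ACOR,CCBT} and still growing \cite{HWS,Bouillard}. For random service, Beck and Schmitt \cite{BS} treat general servers by tracking how far the service is from being subadditive. Shekaramiz, Liebeherr, and Burchard \cite{SLB} bound the MGF of the closed-loop service for specific servers.

The analysis in \cite{SLB} gives two lower bounds on the effective capacity $\gw$ of a system with window size $w$ and feedback delay $d$. The {\it elementary bound} caps the service of each slot at $w/d$ and holds for every additive server. The main bound is
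\begin{equation}\label{eq:SLB}
\gw(-\theta)\ \ge\ -\frac1{\theta d}\log\Bigl(e^{-\theta d\gamma_S(-\theta)}+d\,e^{-\theta w}\Bigr)\,,\qquad\theta>0\,,
\end{equation}
where $\gamma_S$ is the effective capacity without feedback. It is proved for i.i.d.\ service and for positively correlated two-state Markov-modulated service, and it is much stronger when $d$ is large. The proof uses the joint distribution of the service on many intervals, and the authors point to this as a difficulty. Yet Eq.~\eqref{eq:SLB} itself mentions only $\gamma_S$. If an estimate of this kind held in general, feedback would become one more rule of the MGF calculus.

In this paper, we show that there is no such rule, and we determine what can be had in its place. Call a server a {\it $k$-copy} of a reference server if both have the same joint distribution of service on any $k$ intervals. The intervals may overlap and may be arbitrarily long. Already a 1-copy has the same MGF on every interval. The reference server may be i.i.d., or modulated by a finite Markov chain with positive transition probabilities.
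\begin{itemize}
\item For every $k$, one ergodic $k$-copy meets the elementary bound with equality for all $w$, $d$, and $\theta$. The exponential server evaluated in \cite{SLB} has a $k$-copy with $\gw\equiv0$ (Theorem~\ref{thm:cap}).
\item For constant-rate arrivals in an explicit range of rates, the largest probability of a backlog above $b$ among all $k$-copies is $\Theta(b^{-\lfloor k/2\rfloor})$. Thus single intervals imply no decaying bound at all, and every two additional intervals gain exactly one power of $b$ (Theorem~\ref{thm:tail}).
\item A bound on the number of Markov states restores an estimate like Eq.~\eqref{eq:SLB}, at a price. For $w=d\gamma_S(-\theta)$, Eq.~\eqref{eq:SLB} concedes a loss of $\log(1+d)/(\theta d)$. With $N\ge2$ states and service attached to the transitions, the worst-case loss is asymptotically $N$ times as large as $d\to\infty$ (Theorem~\ref{thm:N} and Corollary~\ref{cor:N}).
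\end{itemize}

We know of no earlier converse of this kind for feedback systems. The converse in \cite{SLB} is $\gw\le\min\{\gamma_S,w/d\}$. The idea of imitating a process on finitely many intervals or times is old. It appears for the Poisson process in \cite{Moran,Szasz} and for Brownian motion in \cite{FWY}, and random walks with $k$-wise independent steps are studied in \cite{BKR}. We use a theorem of Peled, Yadin, and Yehudayoff \cite{PYY} on $k$-wise independent bits, and our upper bound on the backlog is an instance of the moment method for limited independence \cite{SSS}. The main new step is a rearrangement of the service that is as harmful as possible to a window, but cannot be detected by cutting time at a single point.

Our results concern a single feedback loop with fixed $w$ and $d$. The constants in the backlog bounds depend on $k$ and on the server, and we do not optimize them. For arrival rates above the stated range, we have only the lower bound.

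Sec.~\ref{sec:prelim} collects what we need from the network calculus. Sec.~\ref{sec:copies} constructs the copies, and Sec.~\ref{sec:feedback} places them in a feedback loop. Servers with $N$ states are the subject of Sec.~\ref{sec:N}, and Sec.~\ref{sec:concl} concludes.

\section{Network Calculus with Feedback}\label{sec:prelim}

Time is divided into slots $t\in\mathbb Z$. A {\it server} is a stationary sequence of random variables $c_t\in[0,\infty)$. For a finite set of slots $I$ we write $S(I)=\sum_{t\in I}c_t$, and we set $S(s,t)=S([s,t))$. We write $\TV$ for the total variation distance between the laws of two random variables.

\subsection{The equivalent service process}

Let $w>0$ and let $d\ge1$ be an integer. By \cite[Sec.~III]{SLB}, a work-conserving server with window flow control has the exact service process
\[
\Sw(s,t)=\min_{n\ge0}\ \min_{s=\tau_0\le\dots\le\tau_n\le t}\Bigl\{\sum_{i=1}^nS(\tau_{i-1},\tau_i-d)+S(\tau_n,t)+nw\Bigr\}\,,
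\]
where empty intervals contribute zero. Equivalently, for $I=[s,t)$,
\begin{equation}\label{eq:cover}
\Sw(I)=\min\bigl\{nw+S\bigl(I\setminus(J_1\cup\dots\cup J_n)\bigr)\bigr\}\,,
\end{equation}
where the minimum is over $n\ge0$ and disjoint intervals $J_i\subset I$ of length at most $d$. In words, up to $d$ consecutive slots can be covered at price $w$, and every uncovered slot costs its service.

By Eq.~\eqref{eq:cover}, $\Sw(I)$ grows with $I$, is subadditive over adjacent intervals, and satisfies
\begin{equation}\label{eq:apriori}
S'(I):=\sum_{t\in I}\min\{c_t,w/d\}\ \le\ \Sw(I)\ \le\ \min\bigl\{S(I),\,w\lceil|I|/d\rceil\bigr\}\,.
\end{equation}
This is \cite[Theorem~1]{SLB}. The left inequality is the elementary bound.

\subsection{Effective capacity and backlog}

For $\theta>0$, let $M_S(-\theta,s,t)=E[e^{-\theta S(s,t)}]$. The effective capacity is
\[
\gamma_S(-\theta)=\liminf_{t\to\infty}-\frac1{\theta t}\log M_S(-\theta,0,t)\,.
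\]
We define $\gw$ and $\gamma'$ in the same way from $\Sw$ and $S'$. If traffic arrives at a constant rate $r>0$, the steady-state backlog, including traffic held at the entrance, is
\begin{equation}\label{eq:B}
B=\sup_{t\ge0}\{rt-\Sw(-t,0)\}\,.
\end{equation}
Without feedback, $S$ takes the place of $\Sw$, and the union bound gives
\begin{equation}\label{eq:open}
\Pr\Bigl(\sup_{t\ge0}\{rt-S(-t,0)\}>b\Bigr)\le e^{-\theta b}\sum_{t\ge0}e^{\theta rt}M_S(-\theta,0,t)\,.
\end{equation}
The sum is finite for $r<\gamma_S(-\theta)$. This exponential bound involves one interval at a time.

\section{Towards Indistinguishable Servers}\label{sec:copies}

\subsection{Model description}

A {\it reference server} is driven by a stationary Markov chain $(X_t)$ with finitely many states and positive transition probabilities. Given the chain, the $c_t$ are independent, and the law of $c_t$ depends only on $X_t$. We assume that $C=E[c_0]$ is positive and finite. One state gives the variable bit rate (VBR) servers of \cite{SLB}, and two states give its Markov-modulated On-Off (MMOO) servers. The {\it exponential server} is the VBR server with exponentially distributed $c_t$.

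By Perron--Frobenius theory, the limits defining $\gamma_S$ and $\gamma'$ exist for a reference server, $\gamma_S(-\theta)\uparrow C$ as $\theta\downarrow0$, and
\begin{equation}\label{eq:PF}
M_S(-\theta,0,t)\le\alpha_\theta\,e^{-\theta\gamma_S(-\theta)t}
\end{equation}
for some $\alpha_\theta\ge1$. One may take $\alpha_\theta=1$ for VBR servers and, by \cite[Lemma~6]{SLB}, for positively correlated MMOO servers.

Fix $k\ge1$ and set $m=\lfloor k/2\rfloor$. A server $(\tilde c_t)$ is a {\it $k$-copy} of the reference server if, for all intervals $I_1,\dots,I_k$,
\[
\bigl(\tilde S(I_1),\dots,\tilde S(I_k)\bigr)\quad\text{and}\quad\bigl(S(I_1),\dots,S(I_k)\bigr)\quad\text{have the same law.}
\]
It is a {\it strong} $k$-copy if this remains true when each sum $S(I_i)$ is replaced by the multiset of values $\{c_t:t\in I_i\}$. A strong copy therefore also reproduces the law of $S'(I)$. A tilde always marks a quantity that belongs to the copy.

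\subsection{Challenges of the construction}

A window wastes service when the good slots come in long runs. We thus want a copy that stays in a bursty mode for a long time, with a probability that is not exponentially small. It is not enough to make the slots $k$-wise independent, because the sums over long intervals must keep their exact laws, tails included.

We work with blocks of slots. Each block has a bursty mode, which looks normal to an observer who cuts the block once and sees the service on both sides. Detecting the mode takes two cuts. Since $k$ intervals have $2k$ endpoints, they can inspect at most $k$ blocks, and so the modes need only be $k$-wise independent. The next subsection makes this precise, and the one after it constructs the bursty mode.

\subsection{Assembling a copy from blocks}\label{subsec:assemble}

For states $x,x'$, let $\mu_{xx'}$ be the law of $(c_1,\dots,c_L)$ given $X_0=x$ and $X_{L+1}=x'$. A {\it splitting} $\sigma$ consists of a length $L$, a number $\eps\in(0,1)$, and probability laws $\mu^1_{xx'}\le\mu_{xx'}/\eps$ with the following property. For all $x,x'$ and $0\le j\le L$, the pair
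\begin{equation}\label{eq:cut}
(c_1+\dots+c_j,\ c_{j+1}+\dots+c_L)
\end{equation}
has the same law under $\mu^1_{xx'}$ as under $\mu_{xx'}$. The splitting is {\it strong} if this holds for the corresponding pair of multisets. The probability law $\mu^0_{xx'}$ defined by
\begin{equation}\label{eq:mix}
\mu_{xx'}=\eps\mu^1_{xx'}+(1-\eps)\mu^0_{xx'}
\end{equation}
inherits the property by linearity. We choose between $\mu^0$ and $\mu^1$ with the following result.

\begin{lemma}\label{lem:PYY}{\it (see \cite[Theorem~1.1 and Eqs.~(1.1), (1.3)]{PYY})}
For all $k\ge1$ and $\eps\in(0,1)$ there is $\kappa>0$ such that, for every $n\ge1$, there exist $k$-wise independent bits $\xi_1,\dots,\xi_n$ with $\Pr(\xi_i=1)=\eps$ and
\[
\Pr(\xi_1=\dots=\xi_n=1)\ge\kappa\,n^{-\lfloor k/2\rfloor}\,.
\]
\end{lemma}

A {\it unit} is one slot, called a separator, followed by a block of $L$ slots. A {\it frame} of type $(\sigma,n)$ consists of $n$ consecutive units with the block length of $\sigma$. We also allow a trivial type of frame, which consists of a single separator.

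Let $\pi$ be a probability distribution on countably many types that gives positive mass to the trivial type. We construct a server in three steps.
\begin{enumerate}
\item Tile $\mathbb Z$ with frames by a stationary renewal process. The types are i.i.d., with probabilities proportional to $\pi$ divided by the frame length. The frame that contains a given slot then has type distribution $\pi$, and the position of the slot in it is uniform.
\item Independently for each frame, give its blocks bits as in Lemma~\ref{lem:PYY}, with the value $\eps$ of its splitting.
\item Take the states and the service at the separators from an independent sample of the reference server. Fill the blocks conditionally independently, using $\mu^\xi_{xx'}$ for a block with bit $\xi$ that lies between separators in states $x$ and $x'$.
\end{enumerate}

\begin{lemma}\label{lem:glue}
This server is a stationary ergodic $k$-copy. It is a strong $k$-copy if all splittings used are strong.
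\end{lemma}

\begin{IEEEproof}
The type of the current frame and the position in it form an irreducible positive recurrent Markov chain. The trivial type makes this chain aperiodic, and hence mixing. The server is a shift-equivariant function of this chain, of the reference sample, and of an i.i.d.\ sequence that supplies the remaining randomness. These three processes are independent and mixing, so the server is stationary and ergodic.

Fix $I_1,\dots,I_k$, and condition on the tiling and on the states and service at the separators. The blocks of the reference server are then independent with laws $\mu_{xx'}$. An endpoint $s$ {\it cuts} a block if the block contains the slots $s-1$ and $s$. Call a block {\it exposed} if it is cut by two distinct endpoints. At most $k$ blocks are exposed.

The vector $(\tilde S(I_i))_{i\le k}$ is a function of the separators, of the contents of the exposed blocks, and of one pair of the form \eqref{eq:cut} for each other block. Given the bits, different blocks are independent, and each of these pairs has its reference law whatever its bit. Only the bits of the exposed blocks remain relevant. They are independent, so by Eq.~\eqref{eq:mix}, averaging over them gives independent blocks with laws $\mu_{xx'}$. The vector therefore has the same law as for the reference server. The argument for multisets is identical.
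\end{IEEEproof}

\subsection{Blocks that are slow under feedback}

Let $f\ge0$ be a bounded function and write $S_f(I)=\sum_{t\in I}f(c_t)$. Let $K=\{1,\dots,L\}$, and let $E_{xx'}$ and $E^1_{xx'}$ denote expectation under $\mu_{xx'}$ and $\mu^1_{xx'}$. Given $w,d,\theta$ and $\eta>0$, we call a splitting {\it $(f,\eta)$-slow} if $w\le\eta L$ and, for all $x,x'$,
\begin{align}
E^1_{xx'}\bigl[e^{-\theta\Sw(K)}\bigr]&\ge e^{-\theta\eta L}\,E_{xx'}\bigl[e^{-\theta S_f(K)}\bigr]\,,\label{eq:slow1}\\
E^1_{xx'}\bigl[\Sw(K)\bigr]&\le E_{xx'}\bigl[S_f(K)\bigr]+\eta L\,.\label{eq:slow2}
\end{align}

To find slow splittings, we need a fact about random words. For a word $Y_1\dots Y_L$ over a finite alphabet, let $e_a$ be the unit vector of the letter $a$, and let
\[
V_j=\Bigl(\sum_{i\le j}e_{Y_i},\ \sum_{i>j}e_{Y_i}\Bigr)
\]
be the letter counts on the two sides of a cut. The next lemma says that, given these counts, the two letters adjacent to the cut have almost the same law.

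\begin{lemma}\label{lem:word}
Fix positive vectors $u,v$ and a matrix $\mathbf T$ with positive entries. Let the word have probability proportional to $u(Y_1)\prod_{i<L}\mathbf T(Y_i,Y_{i+1})\,v(Y_L)$. Then
\[
\TV\bigl((V_j,Y_j),(V_j,Y_{j+1})\bigr)\to0\qquad\text{as }\min\{j,L-j\}\to\infty\,.
\]
\end{lemma}

\begin{IEEEproof}
Fix $\ell\ge1$. Let $W=(Y_{j-\ell},\dots,Y_{j+1+\ell})$, and let $H^-$ and $H^+$ be the letter counts to the left and to the right of $W$. They are independent given $W$.

We first show that, given $W$, we have $\TV(H^\pm,H^\pm+e_a-e_{a'})\to0$ for any two letters $a\ne a'$. Reveal the letters at the even positions. The remaining letters are then independent, and each takes every value with probability at least some $\delta>0$ that depends only on $u,v,\mathbf T$. Next reveal which of them lie in $\{a,a'\}$, and the values of the others. On either side of $W$, the number $n$ of unrevealed letters tends to infinity in probability. The number of $a$'s among them is a sum of $n$ independent Bernoulli variables with parameters in $[\delta,1-\delta]$. Its law is unimodal, so its distance from its unit shift equals its largest atom. This atom is $O(n^{-1/2})$ by the Berry--Esseen theorem, which proves the assertion.

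Fix a letter $o$, and set $V'=(H^-+(\ell+1)e_o,\,H^++(\ell+1)e_o)$. Given $W$, the pair $V_j$ arises from $V'$ by at most $2\ell+2$ shifts of the above kind. Hence $\TV((V_j,W),(V',W))\to0$, and we may replace $V_j$ by $V'$ in the claim.

Given the first and last letters $z,z'$ of $W$, the pair $V'$ is independent of $(Y_j,Y_{j+1})$. The letters $Y_j$ and $Y_{j+1}$ then equal $a$ with probabilities
\[
\frac{\mathbf T^{\ell}(z,a)\,\mathbf T^{\ell+1}(a,z')}{\mathbf T^{2\ell+1}(z,z')}\qquad\text{and}\qquad\frac{\mathbf T^{\ell+1}(z,a)\,\mathbf T^{\ell}(a,z')}{\mathbf T^{2\ell+1}(z,z')}\,.
\]
By the Perron--Frobenius theorem, these have the same limit as $\ell\to\infty$. Since $\ell$ was arbitrary, the lemma follows.
\end{IEEEproof}

\begin{lemma}\label{lem:slow}
Every reference server has a countable family of strong splittings that contains, for all $w,d,\theta,\eta$, an $(f,\eta)$-slow member with $f(c)=\min\{c,w/d\}$.
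\end{lemma}

\begin{IEEEproof}
The family is indexed by two positive integers $h$ and $L$. Divide $[0,h)$ into cells of length $1/h$, and let $[h,\infty)$ be one more cell. The letter $Y_t$ consists of $X_t$ and the cell of $c_t$. After discarding letters of probability zero, $(Y_t)$ is a finite Markov chain with positive transition probabilities. Given the letters, the $c_t$ are independent, and the law of $c_t$ depends only on $Y_t$. Fix $x,x'$, and let $Q$ be the law of $Y_1\dots Y_L$ given $X_0=x$ and $X_{L+1}=x'$.

{\it The splitting.} We generate a new word that changes its letter as rarely as the counts allow. Draw $(V_1,Y_1)$ from its law under $Q$. Suppose that $(V_j,Y_j)$ has been drawn and has its law under $Q$. Draw $Y_{j+1}$ so that, given $V_j$, the pair $(Y_j,Y_{j+1})$ is a maximal coupling of $Q(Y_j\in\cdot\,|V_j)$ and $Q(Y_{j+1}\in\cdot\,|V_j)$. That is, the two letters differ with probability equal to the distance between these laws. Set
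\[
V_{j+1}=V_j+(e_{Y_{j+1}},-e_{Y_{j+1}})\,.
\]
Then $(V_j,Y_{j+1})$, and therefore $(V_{j+1},Y_{j+1})$, has its law under $Q$. The first component of $V_1$ is $e_{Y_1}$ and the second component of $V_L$ is zero. Hence the $V_j$ are the actual counts of the new word.

Define $\mu^1_{xx'}$ by drawing the values $c_j$ independently according to the letters of the new word. The conditional law of the two multisets at cut $j$ depends only on $V_j$, so their joint law is the same as under $\mu_{xx'}$. All words have positive probability under $Q$. Taking $\eps$ below all these probabilities, for all $x,x'$, gives a strong splitting.

{\it Slowness.} Here $S_f=S'$. Choose $h\ge\max\{w/d,\,2/\eta\}$. Let $R$ be the number of maximal runs of equal letters in the new word. On a run $I$ all values lie in one cell, so the upper bound in Eq.~\eqref{eq:apriori} is at most $S'(I)+|I|/h+w$. By subadditivity,
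\begin{equation}\label{eq:runs}
\Sw(K)\le S'(K)+\eta L/2+wR\,.
\end{equation}

For $\vartheta\in\{0,\theta\}$, reweight the joint law of letters and values by $e^{-\vartheta S'(K)}$ and normalize. Call the result $Q_\vartheta$ for the original word and $\hat Q_\vartheta$ for the new word. In both cases the weight of a word is $\prod_jg(Y_j)$, where $g(a)=E[e^{-\vartheta f(c_0)}|Y_0=a]>0$. For every $j$, this weight is a function of $V_j$. Thus $V_j$ has the same law under $Q_\vartheta$ and $\hat Q_\vartheta$, and the conditional laws of the letters given $V_j$ are unaffected. It follows that
\[
\hat Q_\vartheta(Y_j\ne Y_{j+1})=\TV_{Q_\vartheta}\bigl((V_j,Y_j),(V_j,Y_{j+1})\bigr)\,.
\]
Lemma~\ref{lem:word} applies to $Q_\vartheta$, with $\mathbf T(a,a')=\Pr(Y_1=a'|Y_0=a)\,g(a')$. Summing over $j$ gives $E_{\hat Q_\vartheta}[R]=o(L)$. Choose $L$ so large that $wE_{\hat Q_\vartheta}[R]\le\eta L/2$ for both values of $\vartheta$ and all $x,x'$. In particular, $w\le\eta L$.

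The sum $S'(K)$ has the same law under $\mu^1_{xx'}$ and $\mu_{xx'}$. Taking expectations in Eq.~\eqref{eq:runs} therefore gives Eq.~\eqref{eq:slow2}. Likewise,
\[
E^1_{xx'}\bigl[e^{-\theta\Sw(K)}\bigr]\ge e^{-\theta\eta L/2}\,E_{xx'}\bigl[e^{-\theta S'(K)}\bigr]\,E_{\hat Q_\theta}\bigl[e^{-\theta wR}\bigr]\,,
\]
and Jensen's inequality for the last factor gives Eq.~\eqref{eq:slow1}.
\end{IEEEproof}

If only sums have to be reproduced, the exponential server allows more. Nearly all the service of a block can be moved into $O(\sqrt L)$ slots.

\begin{lemma}\label{lem:exp}
The exponential server has a countable family of splittings that contains, for all $w,d,\theta,\eta$, an $(f,\eta)$-slow member with $f=0$.
\end{lemma}

\begin{IEEEproof}
We give one splitting for each $L\ge3$. Write $Lc_j=G_j+U_j$, with integer part $G_j$ and fractional part $U_j$. These variables are all independent, and $\Pr(G_j=a)=(1-\beta)\beta^a$ for some $\beta\in(0,1)$. Let $\Sigma_j=G_1+\dots+G_j$, and let $p_j$ be the law of $\Sigma_j$ given $\Sigma_L=M$. For $1\le j\le L-2$ and $0\le a\le M$, the negative binomial formula gives
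\[
\frac{p_{j+1}(a)}{p_j(a)}=\frac{a+j}{j}\cdot\frac{L-j-1}{M-a+L-j-1}\,,
\]
which increases with $a$. The set where $p_j>p_{j+1}$ thus lies to the left of the set where $p_j<p_{j+1}$, so a maximal coupling of $p_j$ and $p_{j+1}$ never moves down. Chaining these couplings gives a path
\[
0=\hat\Sigma_0\le\hat\Sigma_1\le\dots\le\hat\Sigma_L=M
\]
in which $\hat\Sigma_j$ has law $p_j$.

Choose $M_0$ with $\Pr(\Sigma_L>M_0)\le1/L$. Define $\mu^1$ by replacing the $G_j$ with the increments of this path when $\Sigma_L\le M_0$, and by changing nothing otherwise. The $U_j$ are kept. This preserves the law of every pair \eqref{eq:cut}. Only finitely many vectors $(G_j)$ have sum at most $M_0$, and each has positive probability. Any $\eps$ below these probabilities gives a splitting.

The likelihood ratio of $\Sigma_{j+1}$ with respect to $\Sigma_j$ is $(1-\beta)(\Sigma_j+j)/j$. It has mean one and variance $\beta/j$, so $\TV(\Sigma_j,\Sigma_{j+1})\le1/(2\sqrt j)$. Averaged over $M$, the distance between $p_j$ and $p_{j+1}$ is
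\[
\TV\bigl((\Sigma_j,\Sigma_L-\Sigma_j),(\Sigma_{j+1},\Sigma_L-\Sigma_{j+1})\bigr)\le\frac1{2\sqrt j}+\frac1{2\sqrt{L-j-1}}\,.
\]
The sum over $1\le j\le L-2$ is at most $2\sqrt L$. Adding the first slot, the last slot, and the case $\Sigma_L>M_0$, the expected number of nonzero integer parts under $\mu^1$ is at most $2\sqrt L+3$. Covering these slots in Eq.~\eqref{eq:cover} shows that
\[
E^1[\Sw(K)]\le1+w(2\sqrt L+3)\,.
\]
For large $L$ the right-hand side is at most $\eta L$. This gives Eq.~\eqref{eq:slow2}, and Eq.~\eqref{eq:slow1} follows by Jensen's inequality.
\end{IEEEproof}

\section{Copies of a Server with Feedback}\label{sec:feedback}

\subsection{Effective capacity of a copy}

The copies from Subsec.~\ref{subsec:assemble} can stay in the bursty mode for $t$ slots at a cost in probability that is only polynomial in $t$.

\begin{lemma}\label{lem:stretch}
Let $\sigma$ be an $(f,\eta)$-slow splitting of length $L$, let $n\ge2t$, and let $\pi(\sigma,n)>0$. There is an event $\mathcal E$ with $\Pr(\mathcal E)\ge\frac\kappa2\,\pi(\sigma,n)\,n^{-m}$, where $\kappa$ depends only on $k$ and $\sigma$, such that
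\begin{align}
E\bigl[e^{-\theta\tSw(-t,0)}\,\big|\,\mathcal E\bigr]&\ge e^{-2\theta\eta(t+2L)}\,M_{S_f}(-\theta,0,t+2L)\,,\label{eq:st1}\\
E\bigl[\tSw(-t,0)\,\big|\,\mathcal E\bigr]&\le\bigl(E[f(c_0)]+2\eta\bigr)(t+2L)\,.\label{eq:st2}
\end{align}
The right-hand sides refer to the reference server.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal E$ be the event that $[-t,0)$ lies in a single frame of type $(\sigma,n)$ and that all bits of this frame equal one. Such a frame has length at least $2t$, so the first condition has probability at least $\pi(\sigma,n)/2$. Lemma~\ref{lem:PYY} accounts for the second.

Condition on a tiling and bits in $\mathcal E$. Let $I$ be the union of the units that meet $[-t,0)$, so that $|I|\le t+2L$. Covering each separator at price $w\le\eta L$ gives
\[
\tSw(-t,0)\le\sum_K\bigl(\tSw(K)+\eta L\bigr)\,,
\]
where $K$ runs over the blocks in $I$. Given the separator states, the blocks are independent, both for the copy and for the reference server. Apply Eq.~\eqref{eq:slow1} or Eq.~\eqref{eq:slow2} to each block, and average over the separator states, which have their reference law. Since $\sum_KS_f(K)\le S_f(I)$, both claims follow.
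\end{IEEEproof}

\begin{theorem}\label{thm:cap}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] Every reference server has an ergodic strong $k$-copy with $\tgw(-\theta)=\gamma'(-\theta)$ for all $w$, $d$, and $\theta>0$. No strong $k$-copy has a smaller value.
\item[(b)] The exponential server has an ergodic $k$-copy with $\tgw(-\theta)=0$ for all $w$, $d$, and $\theta>0$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
For any strong copy, $\tSw\ge\tilde S'$, and $\tilde S'(I)$ has the law of $S'(I)$. Hence $\tgw\ge\gamma'$.

Let $\sigma_1,\sigma_2,\dots$ be the splittings of Lemma~\ref{lem:slow}. Let $\pi$ give mass $1/2$ to the trivial type, and distribute the other half so that
\begin{equation}\label{eq:pi}
\pi(\sigma_j,2^i)\ \text{ is proportional to }\ 2^{-j}i^{-2}\,,\qquad i,j\ge1\,.
\end{equation}
Lemma~\ref{lem:glue} gives an ergodic strong $k$-copy that does not depend on $w$, $d$, or $\theta$.

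Now fix $w,d,\theta,\eta$, and pick a splitting in the family that is $(f,\eta)$-slow for $f(c)=\min\{c,w/d\}$. Apply Lemma~\ref{lem:stretch}, with $n$ the power of two in $[2t,4t)$. For large $t$,
\[
M_{\tSw}(-\theta,0,t)\ge\frac{\rm const}{t^m\log^2t}\;e^{-2\theta\eta(t+2L)}\,M_{S'}(-\theta,0,t+2L)\,.
\]
Thus $\limsup_t-\frac1{\theta t}\log M_{\tSw}(-\theta,0,t)\le\gamma'(-\theta)+2\eta$. Since $\eta$ was arbitrary, this proves~(a). The same argument with Lemma~\ref{lem:exp} and $f=0$ proves~(b).
\end{IEEEproof}

Suppose that $c_0$ falls strictly below and strictly above $w/d$ with positive probability. Then $\gamma'<\min\{\gamma_S,w/d\}$, because the spectral radius of a positive matrix increases strictly with its entries. As $d\to\infty$ with $w/d$ fixed, the right-hand side of Eq.~\eqref{eq:SLB} tends to this minimum, while $\gamma'$ does not change. For large $d$, the copy therefore violates Eq.~\eqref{eq:SLB} by a constant margin. In fact, it violates every strict improvement of the elementary bound.

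\subsection{Optimal backlog bounds}

An effective capacity of zero does not exclude backlog bounds that decay more slowly than exponentially. We now find the best such bounds. They involve two rates,
\[
C'=E[\min\{c_0,w/d\}]\qquad\text{and}\qquad C^*=\sup_{0\le\rho<\min\{C,w/d\}}\{\rho-\Delta(\rho)\}\,,
\]
where
\[
\Delta(\rho)=\sum_{\ell\ge1}E\bigl[(\rho(\ell+d)-w-S(0,\ell))^+\bigr]\,.
\]
Subsec.~\ref{subsec:range} shows that $C^*$ is close to $\min\{C,w/d\}$ when $d$ is large.

\begin{theorem}\label{thm:tail}
Fix a reference server, $k$, $w$, $d$, and an arrival rate $r>0$. Let $m=\lfloor k/2\rfloor$. There are constants $a_1,a_2>0$ such that the following hold for all sufficiently large $b$.
\begin{enumerate}
\item[(a)] If $r<C^*$, then every $k$-copy satisfies $\Pr(\tilde B>b)\le a_1b^{-m}$.
\item[(b)] If $r>C'$, then some ergodic strong $k$-copy, depending on $b$, satisfies $\Pr(\tilde B>b)\ge a_2b^{-m}$. The fixed copy from Theorem~\ref{thm:cap}(a) satisfies $\Pr(\tilde B>b)\ge a_2b^{-m}/\log^2b$.
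\item[(c)] For the exponential server, both bounds in (b) hold for every $r>0$, with ergodic $k$-copies that need not be strong. The fixed copy is the one from Theorem~\ref{thm:cap}(b).
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) We may assume that $m\ge1$. Choose $\rho<\min\{C,w/d\}$ with $r<\rho-\Delta(\rho)$, and set $\omega=w-\rho d>0$. For a given copy, define
\[
W_I=\bigl(\rho|I|-\tilde S(I)-\omega\bigr)^+\,,\qquad Z_t=\sum_{I\subset[-t,0)}W_I\,,
\]
where the sum is over all intervals of slots. Then $Z_t$ is non-decreasing in the real variable $t$, and $E[Z_t]\le\Delta(\rho)t$.

In Eq.~\eqref{eq:cover}, each of the $n$ covering intervals costs $w\ge\rho|J_i|+\omega$. They leave at most $n+1$ uncovered intervals, and each such interval $I$ costs $\tilde S(I)\ge\rho|I|-\omega-W_I$. Adding up gives $\tSw(-t,0)\ge\rho t-\omega-Z_t$. By Eq.~\eqref{eq:B},
\begin{equation}\label{eq:BZ}
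\tilde B\le\omega+\sup_{t\ge0}\{Z_t-(\rho-r)t\}\,.
\end{equation}

We claim that, uniformly over all $k$-copies and $t\ge1$,
\begin{equation}\label{eq:mom}
E\bigl[(Z_t-E[Z_t])^{2m}\bigr]=O(t^m)\,.
\end{equation}
Each term in the expansion of this moment involves at most $2m\le k$ intervals, so it suffices to treat the reference server. Divide the intervals of length $\ell$ in $[-t,0)$ into $\ell$ classes according to their starting point modulo $\ell$. Each class is a sequence of at most $t$ adjacent intervals $I_i$, which we extend to all $i\in\mathbb Z$ for the purpose of notation. Let $\bar W_i=W_{I_i}-E[W_{I_i}]$, and let $\mathcal F_i$ be generated by the states and the service up to the last slot of $I_i$.

The conditional mean of $W_{I_i}$ given the first state in $I_i$ is at most a constant times $E[W_{I_i}]$. Since the chain converges geometrically to its steady state, there is $\zeta<1$ with
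\[
\bigl\|E[\bar W_i|\mathcal F_{i-j}]\bigr\|_{2m}\le{\rm const}\cdot\zeta^j\,\|W_{[0,\ell)}\|_{2m}\,,\qquad j\ge0\,,
\]
where the constants do not depend on $\ell$. Write
\[
\bar W_i=\sum_{j\ge0}\bigl(E[\bar W_i|\mathcal F_{i-j}]-E[\bar W_i|\mathcal F_{i-j-1}]\bigr)\,.
\]
For fixed $j$, the summands are martingale differences in $i$. By Burkholder's inequality, the $L^{2m}$ norm of a sum of at most $t$ martingale differences is at most ${\rm const}\cdot\sqrt t$ times their largest norm. Summing over $j$, the classes, and $\ell$, we get
\[
\|Z_t-E[Z_t]\|_{2m}\le{\rm const}\cdot\sqrt t\,\sum_{\ell\ge1}\ell\,\|W_{[0,\ell)}\|_{2m}\,.
\]
Now $W_{[0,\ell)}\le\rho\ell$, and $\Pr(W_{[0,\ell)}>0)$ decays exponentially by Eq.~\eqref{eq:PF}, because $\rho<C$. The series converges, which proves Eq.~\eqref{eq:mom}.

Choose $z>1$ and $\delta>0$ with $(\rho-r)/z=\Delta(\rho)+\delta$. Suppose that $\tilde B>\omega+y$ with $y\ge1$. By Eq.~\eqref{eq:BZ}, we have $Z_t>y+(\rho-r)t$ for some $j\ge1$ and $t\in[z^{j-1},z^j)$. Then $Z_{z^j}-E[Z_{z^j}]>y+\delta z^j$. By Markov's inequality and Eq.~\eqref{eq:mom},
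\[
\Pr(\tilde B>\omega+y)\le{\rm const}\cdot\sum_{j\ge1}\frac{z^{jm}}{(y+\delta z^j)^{2m}}=O(y^{-m})\,,
\]
as one sees by splitting the sum at $z^j=y$.

(b) Let $\eta=(r-C')/5$ and $t=\lceil b/\eta\rceil$, and let $n$ be the power of two in $[2t,4t)$. Take an $(f,\eta)$-slow splitting $\sigma$ from Lemma~\ref{lem:slow}, for any $\theta$. For large $b$, the right-hand side of Eq.~\eqref{eq:st2} is at most $(C'+3\eta)t$. By Markov's inequality,
\[
\Pr\bigl(\tSw(-t,0)<(C'+4\eta)t\,\big|\,\mathcal E\bigr)\ge\frac\eta{C'+4\eta}\ge\frac\eta r\,.
\]
On this event, $\tilde B>\eta t\ge b$. Therefore
\[
\Pr(\tilde B>b)\ge\frac{\eta\kappa}{2r}\,\pi(\sigma,n)\,(4t)^{-m}\,.
\]
The first claim follows by taking $\pi(\sigma,n)=1/2$, with the other half on the trivial type. The second follows by taking $\pi$ from Eq.~\eqref{eq:pi}.

(c) Repeat the proof of (b) with Lemma~\ref{lem:exp} and with $0$ in place of $C'$.
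\end{IEEEproof}

For $C'<r<C^*$, and for the exponential server whenever $0<r<C^*$, we have shown that
\begin{equation}\label{eq:theta}
\sup_{k\text{-copies}}\Pr(\tilde B>b)=\Theta\bigl(b^{-\lfloor k/2\rfloor}\bigr)\qquad(b\to\infty)\,.
\end{equation}
Without feedback, all these copies obey the exponential bound \eqref{eq:open}, with the constants of the reference server. The heavy tails are thus created by the feedback loop.

{\em Remark.} For $k=1$, the lack of a decaying bound is not due to overload. The variable $Z_t$ is at most $\sum_{s=-t}^{-1}\sum_\ell W_{[s,s+\ell)}$, a sum of stationary terms with mean $\Delta(\rho)$. By the ergodic theorem and Eq.~\eqref{eq:BZ}, every ergodic 1-copy has an almost surely finite backlog for $r<C^*$.

\subsection{Quality of the range of rates}\label{subsec:range}

For strong copies, the lower end $C'$ cannot be reduced. If $r<C'$, then Eq.~\eqref{eq:open}, applied to $S'$, gives an exponential bound for all of them. The upper end falls short of the rate in Eq.~\eqref{eq:SLB}, which is less than $\min\{\gamma_S,w/d\}$, by at most $O(\log d/(\theta d))$.

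\begin{lemma}\label{lem:Cstar}
For $d\ge2$ and every $\theta>0$,
\[
C^*\ge\min\{\gamma_S(-\theta),w/d\}-\frac{1+\log(\alpha_\theta d^2)}{\theta d}\,.
\]
\end{lemma}

\begin{IEEEproof}
Let $u=\log(\alpha_\theta d^2)>1$ and $\rho=\min\{\gamma_S(-\theta),w/d\}-u/(\theta d)$. Since $C^*\ge0$, we may assume that $\rho\ge0$. From $y^+\le e^{\theta y}/\theta$ and Eq.~\eqref{eq:PF},
\[
\Delta(\rho)\le\frac{\alpha_\theta e^{-u}}\theta\sum_{\ell\ge1}e^{-u\ell/d}\le\frac1{\theta d^2}\cdot\frac du\le\frac1{\theta d}\,.
\]
Now use $C^*\ge\rho-\Delta(\rho)$.
\end{IEEEproof}

Hence $C^*\to\min\{C,w/d\}$ as $d\to\infty$ with $w/d$ fixed. No larger rate can be sustained, by Eq.~\eqref{eq:apriori}. If $c_0$ takes values on both sides of $w/d$, then $C'<\min\{C,w/d\}$, and the range $C'<r<C^*$ is nonempty for large $d$.

\subsection{Numerical evaluation}

Consider the exponential server with a mean rate of 1~Gbps and slots of 1~ms, as in \cite{SLB}. Let $d=100$~ms, $w/d=500$~Mbps, and $\theta=2$ per Mb. Without feedback, this server and all its copies have an effective capacity of 549~Mbps. With feedback, Eq.~\eqref{eq:SLB} guarantees more than 476~Mbps for the server itself. For every $k$, the strong copy in Theorem~\ref{thm:cap}(a) achieves only 365~Mbps, and the copy in Theorem~\ref{thm:cap}(b) achieves zero. By Lemma~\ref{lem:Cstar}, Eq.~\eqref{eq:theta} holds for all arrival rates up to 448~Mbps.

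\section{Service Processes with a Bounded Number of States}\label{sec:N}

The copies above have a long memory, whereas the servers in \cite{SLB} have at most two states. We now determine how Eq.~\eqref{eq:SLB} degrades between these extremes.

An {\it $N$-state server} is driven by a stationary irreducible Markov chain with $N$ states. Given the chain, the $c_t$ are independent, and the law of $c_t$ may depend on the transition $(X_t,X_{t+1})$. This is more general than the model in \cite{SLB}, where it depends on one state. Fix $\theta>0$. The effective capacity satisfies $e^{-\theta\gamma_S(-\theta)}=\lambda$, where $\lambda$ is the spectral radius of the substochastic matrix
\begin{equation}\label{eq:M}
\mathbf M(i,j)=E\bigl[e^{-\theta c_0}\,1_{\{X_1=j\}}\,\big|\,X_0=i\bigr]\,.
\end{equation}

\subsection{Lifetimes of Markov chains}

A substochastic matrix describes a chain that is killed, at each step, with the probability missing from the current row. We need a discrete relative of the extremal property of Erlang distributions among phase-type distributions \cite{HHHT}. Set
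\[
\phi_\lambda(z)=\frac{(1-\lambda)z}{1-\lambda z}\,.
\]

\begin{lemma}\label{lem:life}
Consider a substochastic matrix with at most $N$ states and spectral radius at most $\lambda\in(0,1)$. Let $T$ be the number of steps up to and including the one at which the chain is killed. Then $E_i[z^T]\le\phi_\lambda(z)^N$ for every initial state $i$ and all $1\le z<1/\lambda$.
\end{lemma}

\begin{IEEEproof}
Call the matrix $\mathbf M$, and let $F$ be the generating function of the time of the first return to $i$ without being killed. For $0\le z<1/\lambda$, the series $\sum_jF(z)^j=\sum_n\mathbf M^n(i,i)z^n$ converges. Hence $F(z)<1$ and $F(1/\lambda)\le1$. Convexity of $F$ on $[1,1/\lambda]$ gives
\[
1-F(z)\ge(1-F(1))\,\frac{1-\lambda z}{1-\lambda}\,.
\]
Splitting the path at its last visit to $i$, we obtain
\[
E_i[z^T]=\frac{1-F(1)}{1-F(z)}\,E_i[z^T\,|\,\text{no return}]\le\phi_\lambda(z)\,E_i[z^{T-1}\,|\,\text{no return}]\,.
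\]
For $N=1$, the last expectation equals one. In general, let $h(j)$ be the probability of being killed before reaching $i$ from $j$. Conditioned on no return, a chain that survives the first step continues with the substochastic matrix $\mathbf M(j,l)h(l)/h(j)$ on $\{j\ne i:h(j)>0\}$. This matrix is similar to a principal submatrix of $\mathbf M$, so its spectral radius is at most $\lambda$. By induction on $N$, and since $\phi_\lambda(z)\ge1$, the last expectation is at most $\phi_\lambda(z)^{N-1}$.
\end{IEEEproof}

\subsection{Bounds for an $N$-state server with feedback}

Fix $\gamma>0$, and set $\lambda=e^{-\theta\gamma}$ and $q=e^{-\theta w}$. Let $g_N$ be the infimum of $\gw(-\theta)$ over all $N$-state servers with $\gamma_S(-\theta)=\gamma$. For $0<y<1$, let $\Lambda(y)$ be the unique solution in $(\lambda,1)$ of
\begin{equation}\label{eq:root}
\Lambda^{d-1}\Bigl(\frac{\Lambda-\lambda}{1-\lambda}\Bigr)^N=y\,.
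\end{equation}

\begin{theorem}\label{thm:N}
Let $N\ge2$, and let $p$ be the probability that a binomial variable with parameters $d-1$ and $1-\lambda$ is divisible by $N$. Then
\[
-\frac1\theta\log\Lambda(q)\ \le\ g_N\ \le\ -\frac1\theta\log\Lambda(pq)\,.
\]
\end{theorem}

\begin{IEEEproof}
For the lower bound, take any such server. Given the server, mark each slot $t\ge0$ independently with probability $1-e^{-\theta c_t}$. Select the first mark, skip the next $d-1$ slots, select the next mark, and so on. Let $\nu_t$ be the number of selected marks in $[0,t)$. They are at least $d$ slots apart, so at least $\nu_t$ intervals of length at most $d$ are needed to cover them.

Let $J_1,\dots,J_n$ attain the minimum in Eq.~\eqref{eq:cover} for $I=[0,t)$. Then
\[
e^{-\theta\Sw(0,t)}=q^n\Pr(\text{the $J_i$ cover all marks in $I$}\,|\,\text{server})\le E[q^{\nu_t}\,|\,\text{server}]\,.
\]
Let $T_j$ be the number of slots inspected in the search for the $j$-th selected mark, including that mark. Given the past, $T_j$ is the lifetime of a chain with the matrix \eqref{eq:M}, so Lemma~\ref{lem:life} applies. If $\nu_t=n$, then $T_1+\dots+T_{n+1}+n(d-1)>t$. For $1<z<1/\lambda$, Markov's inequality gives
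\[
M_{\Sw}(-\theta,0,t)\le E[q^{\nu_t}]\le z^{-t}\,\phi_\lambda(z)^N\sum_{n\ge0}\bigl(q\,z^{d-1}\phi_\lambda(z)^N\bigr)^n\,.
\]
The series converges for $z<1/\Lambda(q)$, which proves the lower bound.

For the upper bound, let $0<a<\lambda$. Arrange the states $1,\dots,N$ on a cycle. The chain stays put with probability $a$ and otherwise advances by one state. The transition from $N$ to $1$ provides service $P$, and no other transition provides any. The spectral radius of $\mathbf M$ is $a+(1-a)e^{-\theta P/N}$, and we choose $P$ to make it equal to $\lambda$.

Cover the first slot $t\ge0$ with positive service by the interval of length $d$ that starts there. Do the same with the next uncovered slot with positive service, and so on. If $U_n$ is the end of the $n$-th interval, then $\Sw(0,U_n)\le nw$. Let $\mathcal E_n$ be the event that the chain is in state~1 at the times $0,U_1,\dots,U_n$.

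Starting from state~1, the number of slots up to and including the next service has generating function $\phi_a(z)^N$. The chain is then in state~1. After $d-1$ more steps it is in state~1 with probability $p_a$, which is defined like $p$ with $a$ in place of $\lambda$. For $1<z<1/a$, it follows that
\[
\sum_{t\ge0}z^tM_{\Sw}(-\theta,0,t)\ge\sum_{n\ge1}q^nE\bigl[z^{U_n}1_{\mathcal E_n}\bigr]=\frac1N\sum_{n\ge1}\bigl(p_a\,q\,z^{d-1}\phi_a(z)^N\bigr)^n\,.
\]
If $1/\Lambda(pq)<z<1/\lambda$ and $a$ is close enough to $\lambda$, the last series diverges, and then $\gw(-\theta)\le\frac1\theta\log z$. Letting $z\downarrow1/\Lambda(pq)$ completes the proof.
\end{IEEEproof}

\subsection{Quality of the $N$-state bounds}

The logarithm of the left-hand side of Eq.~\eqref{eq:root} has slope at least $d$ as a function of $\log\Lambda$. The two bounds in Theorem~\ref{thm:N} therefore differ by at most $\log(1/p)/(\theta d)$, and $p\to1/N$ as $d\to\infty$. We evaluate them at the window size where $w/d$ equals the effective capacity of the server.

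\begin{corollary}\label{cor:N}
Fix $N\ge2$, $\theta$, and $\gamma$, and let $w=\gamma d$. As $d\to\infty$,
\[
g_N=\gamma-\frac{N(\log d-\log\log d)+O(1)}{\theta d}\,.
\]
\end{corollary}

\begin{IEEEproof}
Here $q=\lambda^d$. For either bound in Theorem~\ref{thm:N}, the substitution $\Lambda=\lambda e^{u/d}$ turns Eq.~\eqref{eq:root} into
\[
\tfrac{d-1}d\,u+N\log(e^{u/d}-1)=O(1)\,.
\]
The left-hand side increases with $u$. At $u=N(\log d-\log\log d)+s$, with $s$ fixed, it equals $s+N\log N+o(1)$. Hence $s$ is bounded at the solution.
\end{IEEEproof}

At this window size, Eq.~\eqref{eq:SLB} reads $\gw\ge\gamma-\log(1+d)/(\theta d)$. The cyclic server becomes an On-Off server with state-dependent service, as in \cite{SLB}, if we add a separate ON state for having just entered state~1. Taking $N=2$, we conclude that for every large $d$, some three-state On-Off server violates Eq.~\eqref{eq:SLB}. The server depends on $d$.

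{\em Remark.} What protects the two-state bound is reversibility, together with a non-negative spectrum. Suppose that the service depends only on the current state, and that the transition matrix $\mathbf P$ has these two properties. Let $\mathbf D$ be the diagonal matrix with entries $E[e^{-\theta c_0}|X_0=x]$. In the inner product weighted by the steady state, $0\preceq\mathbf P^j\preceq\mathbf P$ for $1\le j\le\infty$, so $\|\mathbf D^{1/2}\mathbf P^j\mathbf D^{1/2}\|\le\lambda$. The case $j=\infty$ says that $\|\mathbf D^{1/2}1\|^2\le\lambda$. Multiplying these norms gives $E[e^{-\theta S(I)}]\le\lambda^{|I|}$ for every finite set of slots $I$. The proof of \cite[Theorem~3]{SLB} needs nothing else, so Eq.~\eqref{eq:SLB} holds for such chains with any number of states.

\section{Conclusions}\label{sec:concl}

We have shown that the description of a server by its distribution on single intervals, or on any fixed number of intervals, is not sufficient for an exponential analysis of window flow control. For i.i.d.\ and Markov-modulated reference servers with positive transition probabilities, such information cannot improve on the elementary bound for the effective capacity. In the range of rates of Theorem~\ref{thm:tail}, it yields backlog bounds of order $b^{-\lfloor k/2\rfloor}$ and no better. The bounds of \cite{SLB} thus depend in an essential way on structural assumptions. A bound on the number of states is one such assumption, and we have found its price to leading order. Two questions remain: the exact backlog exponent for rates between $C^*$ and the throughput of the reference server, and the dependence of the constants on $k$.

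\end{document}
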